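# SHARP CURVATURE THRESHOLDS FOR NONMONOTONE COMMON-DESCENT METHODS AT NONDEGENERATE PARETO POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a sequence can converge to a nondegenerate Pareto point if every step is a descent direction for all objectives and each objective passes a nonmonotone test with memory $N\ge1$. For two objectives, the answer is governed by a curvature ratio $\kappa\ge 0$ of the limit point. Under the $T_k$ rule in window form, with constant weight $\eta\in(0,1)$, R-superlinear convergence is possible if $\kappa<\Lambda$ and impossible if $\kappa>\Lambda$, where $\Lambda$ is the largest eigenvalue of $(\eta^{|j-l|/2})_{j,l=0}^N$. If $\kappa\ge(1+\sqrt\eta)/(1-\sqrt\eta)$, no memory length improves on the best monotone R-factor. With the initialization of Peng, Ren, Singh and Köbis, the rule gives no improvement for any $\kappa$ once the first $N$ steps decrease the objectives. For the max-type rule we compute the optimal R-factor exactly. For any number of objectives with Lipschitz Hessians, we give a local common-descent Newton method that passes the window test and converges R-superlinearly when the worst-direction curvature ratio is below $\Lambda$. No method can raise this bound.

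**Keywords.** Common descent direction; Maratos effect; Multiobjective optimization; Nonmonotone strategy; Superlinear convergence.

**2020 MSC.** 90C29, 90C30, 65K05.

## 1. INTRODUCTION

Consider the problem $\min_{x\in\mathbb R^n}F(x)$, where $F=(F_1,\dots,F_m)^\top$ is twice continuously differentiable and need not be convex. Following Fliege and Svaiter [7], many methods move along a direction of descent for all objectives and then test each objective separately. The superlinear convergence theorems for the Newton method [6] and the BFGS method [16] assume that every Hessian is positive definite near the limit. Chen, Li and Yang [4] work with a single matrix and test a weighted sum of the objectives. Chen and Yang [5] obtain superlinear convergence when only a weighted sum of the Hessians is positive definite.

Nonmonotone tests replace the current function value by a reference value. This may be the largest recent value [9], an average of all past values [19], or the $T_k$ term of Ahookhosh and Ghaderi [1, 2], which averages a finite window. Multiobjective versions are known to converge globally [12, 17] and to satisfy complexity bounds [15]. Building on [3], Peng, Ren, Singh and Köbis [14] combine a $T_k$ test with a trust-region subproblem whose additional linear constraints force common descent. They motivate the test by the slow progress of monotone methods and support it numerically.

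**Motivations and contributions.** This raises a quantitative question. *Once common descent is imposed, how much speed can the $T_k$ test recover, and how does this depend on its memory $N$ and weight $\eta$?*

The obstruction is the following. An objective that is concave along a straight descent step drops by at least a quadratic amount. Near the Pareto set, another objective pays for this drop. Splitting the step reduces the loss, but the pieces can be offset against each other only while the test remembers them.

The closest earlier work concerns the Maratos effect [11]. Panier and Tits [13] and Zhou and Tits [20] show that, in constrained and minimax optimization, comparing values over three or four steps restores superlinear convergence. Here no fixed memory suffices. To our knowledge, the memory needed has not been determined before.

Our results concern nondegenerate Pareto points and constant $\eta$. The first three are stated here for $m=2$, with the curvature ratio $\kappa$ of Section 2.

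- For a class of finite-memory rules that includes the window $T_k$ rule and the max-type rule, the threshold in $\kappa$ for R-superlinear convergence is the largest eigenvalue of an explicit matrix (Theorem 4.1). For the max-type rule we find the optimal R-factor for every $\kappa$ (Theorem 4.2).
- The window $T_k$ rule has a second threshold, independent of $N\ge1$, from which on it is no faster than the monotone rule (Theorem 4.3).
- The recursion in [14] differs from the window form by a geometrically decaying term. If the first $N$ steps decrease the objectives, this term cancels the whole gain in R-factor (Theorem 4.4).
- For every $m$ and Lipschitz Hessians, an explicit local method converges R-superlinearly when the worst-direction ratio is below the threshold (Theorem 4.5). The threshold is optimal for all $n\ge m\ge2$ (Section 5).

Section 2 introduces the curvature ratios. Section 3 defines the rules and the algorithm, and Section 4 contains the proofs. Section 5 gives an example, and Section 6 concludes.

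## 2. PRELIMINARIES

We assume $n\ge m\ge2$ and use the following notation:

- $\|\cdot\|$ is the Euclidean norm, and $c_+=\max\{c,0\}$;
- the *R-factor* of $x_k\to x^*$ is $\limsup_k\|x_k-x^*\|^{1/k}$, and convergence is *R-superlinear* if it is zero;
- $\Psi_\kappa(a,b)=a^2-b^2-\kappa(a-b)^2$ and $\theta(\kappa)=(\kappa-1)_+/(\kappa+1)$.

For $\kappa>1$ and $\theta=\theta(\kappa)$, direct expansion gives
$$\theta\,\Psi_\kappa(a,b)=b^2-\theta^2a^2-\kappa(b-\theta a)^2. \tag{2.1}$$

**Definition 2.1.** A point $x$ is *Pareto critical* if no $s$ satisfies $\nabla F_i(x)^\top s<0$ for all $i$. A point $x^*$ is a *nondegenerate Pareto point* if

1. $\sum_i\lambda_i\nabla F_i(x^*)=0$ for some $\lambda_i>0$ with $\sum_i\lambda_i=1$;
2. the Jacobian $JF(x^*)$ has rank $m-1$;
3. $A=\sum_i\lambda_i\nabla^2F_i(x^*)$ is positive definite on $\mathcal K=\ker JF(x^*)$.

These are classical sufficient conditions for local Pareto optimality [18]. Throughout, $x^*$ is such a point.

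**Definition 2.2.** For $0\ne s\in\mathcal K$, let $a_i(s)=\lambda_is^\top\nabla^2F_i(x^*)s/s^\top As$, so that $\sum_ia_i(s)=1$. The *curvature ratios* of $x^*$ are
$$\kappa_0=\Big(\max_i\min_s a_i(s)-1\Big)_+,\qquad \kappa_{\min}=\min_s\sum_ia_i(s)_+-1,\qquad \kappa_{\max}=\max_s\sum_ia_i(s)_+-1 .$$

All three vanish if the objectives are convex. When $\kappa_0>0$, we number the objectives so that $\min_sa_1(s)=1+\kappa_0$.

**Lemma 2.1.** *We have $\kappa_0\le\kappa_{\min}\le\kappa_{\max}$. If $m=2$, then $\kappa_0=\kappa_{\min}$.*

*Proof.* The inequalities follow from $\sum_ja_j(s)_+\ge\max\{1,a_i(s)\}$. If $m=2$, then $a_1(s)_++a_2(s)_+-1$ is the distance from $a_1(s)$ to $[0,1]$. The range of the Rayleigh quotient $a_1$ is an interval, and both $\kappa_0$ and $\kappa_{\min}$ equal its distance to $[0,1]$. □

## 3. NONMONOTONE RULES AND A COMMON-DESCENT ALGORITHM

### 3.1. Acceptance rules

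Fix $N\ge0$. A *profile* is a vector $\tau=(\tau_0,\dots,\tau_\ell)$, with $0\le\ell\le N$, such that $1=\tau_0\ge\dots\ge\tau_\ell>0$ and the ratios $\tau_{j+1}/\tau_j$ are nonincreasing. Put $\tau_{\ell+1}=0$. A *rule* is a finite set $\mathcal T$ of profiles that contains $(1)$. Its reference values are
$$R_i(x_k)=\max_{\tau\in\mathcal T}\sum_{j=0}^{\ell}(\tau_j-\tau_{j+1})F_i(x_{k-j}),\qquad k\ge N.$$
For $k<N$, any value $R_i(x_k)\ge F_i(x_k)$ may be used. The main examples are these:

- the *monotone rule* $\mathcal T=\{(1)\}$;
- the *max-type rule*, which consists of the all-ones profiles of lengths $1,\dots,N+1$;
- the *window $T_k$ rule* $\mathcal T=\{(1),(1,\eta,\dots,\eta^N)\}$, with $N\ge1$ and $0<\eta<1$.

In the last case, $R_i(x_k)=\max\{F_i(x_k),W_{i,k}\}$, where
$$W_{i,k}=(1-\eta)\sum_{j=0}^{N-1}\eta^jF_i(x_{k-j})+\eta^NF_i(x_{k-N}).$$

The reference value of [14], with $\eta_k\equiv\eta$, is $T_i(x_k)=\max\{F_i(x_k),\bar T_{i,k}\}$ for $k\ge N$, where $\bar T_{i,N}=F_i(x_N)$ and
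$$\bar T_{i,k}=(1-\eta)F_i(x_k)+\eta\bar T_{i,k-1}+\eta^{N+1}\big(F_i(x_{k-N})-F_i(x_{k-N-1})\big).$$
Substitution shows that $W_{i,k}$ obeys the same recursion. Hence
$$\bar T_{i,k}=W_{i,k}+\eta^{k-N}\delta_i,\qquad \delta_i=F_i(x_N)-W_{i,N}. \tag{3.1}$$
Note that $\delta_i<0$ if the first $N$ steps strictly decrease $F_i$.

**Definition 3.1.** A sequence $x_k\to x^*$, with steps $s_k=x_{k+1}-x_k$, is *admissible* if, for all large $k$ and all $i$,
$$\nabla F_i(x_k)^\top s_k<0\qquad\text{and}\qquad F_i(x_{k+1})\le R_i(x_k). \tag{3.2}$$
The *optimal factor* $\rho(\mathcal T)$ is the infimum of the R-factors of admissible sequences.

Conditions (3.2) correspond to the properties of accepted steps stated in [14, Lemmas 4.1 and 4.4]. We take them as a definition, so our lower bounds do not depend on how the steps are computed.

Write $D_{i,k}=F_i(x_k)-F_i(x_{k+1})$. Summation by parts gives
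$$R_i(x_k)-F_i(x_{k+1})=\max_{\tau\in\mathcal T}\sum_{j=0}^{\ell}\tau_jD_{i,k-j}. \tag{3.3}$$

To a profile $\tau$ we attach the symmetric matrix $G(\tau)$ with entries
$$G_{jl}=G_{lj}=\sqrt{\tau_l/\tau_j},\qquad 0\le j\le l\le\ell .$$
Let $\Lambda(\tau)$ be its largest eigenvalue, and let $\Lambda(\mathcal T)=\max_{\tau\in\mathcal T}\Lambda(\tau)$. By Perron's theorem, $\Lambda(\tau)$ has a positive eigenvector. For the max-type rule, $\Lambda(\mathcal T)=N+1$. For the window $T_k$ rule, $\Lambda(\mathcal T)$ is the largest eigenvalue $\Lambda_{N,\eta}$ of the Kac–Murdock–Szegő matrix $(\eta^{|j-l|/2})_{j,l=0}^N$ [10].

### 3.2. The algorithm

The method starts from a Newton direction for the weighted Hessian, an idea used in [4, 5]. It then gives more of the first-order decrease to the objectives with positive curvature, and takes its step lengths from a Perron vector.

**Algorithm 1** (Local common-descent Newton method for a rule $\mathcal T$)

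**Step 1 (Initialization).** Choose $\tau\in\mathcal T$ with $\Lambda(\tau)=\Lambda(\mathcal T)=:\Lambda$, and a positive eigenvector $t$ of $G(\tau)$. Put $y_0=0$ and $y_{j+1}=y_j+t_j/\sqrt{\tau_j}$. Let $\{\alpha_k\}$ repeat the following cycle of length $N+\ell+1$:

- $N$ *recovery steps* of length $1/(1+\Lambda)$;
- the *scheduled steps* of lengths $1-y_j/y_{j+1}$, for $j=\ell,\ell-1,\dots,0$.

Choose $x_0$ and set $k=0$.

**Step 2 (Termination).** At $x=x_k$, find $\mu\in\mathbb R^m$ minimizing $\|\sum_i\mu_i\nabla F_i(x)\|$ subject to $\sum_i\mu_i=1$. Put $g=\sum_i\mu_i\nabla F_i(x)$. If $g=0$, stop.

**Step 3 (Newton direction).** Let $B=\sum_i\mu_i\nabla^2F_i(x)$. Let $d$ minimize $g^\top d+\frac12d^\top Bd$ on
$$\mathcal K(x)=\{d:\nabla F_1(x)^\top d=\dots=\nabla F_m(x)^\top d\}.$$

**Step 4 (Sharing the decrease).** Compute
$$\nu=d^\top Bd,\qquad a_i=\frac{\mu_id^\top\nabla^2F_i(x)d}{\nu},\qquad \gamma=\frac{1+\Lambda-\sum_i(a_i)_+}{m},\qquad \pi_i=\frac{(a_i)_++\gamma}{1+\Lambda}.$$
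Find $z\in\mathcal K(x)^\perp$ with $\nabla F_i(x)^\top z=(1-\pi_i/\mu_i)\nu$ for all $i$.

**Step 5 (Update).** Set $x_{k+1}=x_k+\alpha_k(d+z)$, increase $k$ by one, and go to Step 2.

## 4. CONVERGENCE ANALYSIS

Theorems 4.2 and 4.3 use the following assumption. By Lemma 2.1, it always holds for $m=2$.

**Assumption 4.1.** $\kappa_0=\kappa_{\min}$. We denote this common value by $\kappa$.

The first lemma bounds the decrease of $F_1$ along an arbitrary common descent step.

**Lemma 4.1.** *Let $0<\kappa'<\kappa_0$. There are a norm $|\cdot|$, a ball $U$ around $x^*$ and a function $r:U\to[0,\infty)$ with the following properties.*

1. *We have $r(x^*)=0$, every zero of $r$ is Pareto critical, and $|r(x)-r(y)|\le|x-y|$ on $U$.*
2. *If $x,x+s\in U$ and $\nabla F_i(x)^\top s\le0$ for all $i$, then*
$$2\lambda_1\big(F_1(x)-F_1(x+s)\big)\le r(x)^2-r(x+s)^2-\kappa'|s|^2\le\Psi_{\kappa'}\big(r(x),r(x+s)\big). \tag{4.1}$$

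*Proof.* Put $f_i=\lambda_iF_i$ and $\hat f=(f_2,\dots,f_m)$. The Jacobian $J$ of $\hat f$ at $x^*$ has full row rank and kernel $\mathcal K$. Since $A$ is positive definite on $\mathcal K$, the implicit function theorem gives $C^1$ maps $X(u)$ and $w(u)$, defined near $u^*=\hat f(x^*)$, with
$$\hat f(X(u))=u,\qquad\nabla f_1(X(u))+\sum_{i\ge2}w_i(u)\nabla f_i(X(u))=0,$$
$X(u^*)=x^*$ and $w_i(u^*)=1$. The function $\Phi(u)=f_1(X(u))$ has gradient $-w(u)$, so it is $C^2$.

Let $E=f_1-\Phi\circ\hat f$. Both $E$ and $\nabla E$ vanish at the points $X(u)$, and the quadratic form $\nabla^2E(x^*)$ agrees with $A$ on $\mathcal K$. Since $J\,DX(u^*)=I$, every $x$ near $x^*$ equals $X(u)+v$ with $u$ near $u^*$ and $v\in\mathcal K$ small. Taylor's formula gives $E(x)\ge c\|v\|^2$ for some $c>0$. Thus $E\ge0$ near $x^*$, and its zeros are the points $X(u)$. These are Pareto critical because $w(u)>0$. It also follows that $P=\nabla^2E(x^*)+J^\top J$ is positive definite and agrees with $A$ on $\mathcal K$.

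Choose $\epsilon>0$ with $\kappa_0-\epsilon\ge(1+\epsilon)\kappa'$. Define $|s|^2=(1+\epsilon)s^\top Ps$ and $r=\sqrt{2E}$. We use Glaeser's argument [8]. Near $x^*$ we have $\nabla^2E\preceq(1+\epsilon)P$. For $x$ in a smaller ball $U$, evaluating $E$ at $x-[(1+\epsilon)P]^{-1}\nabla E(x)$ gives
$$0\le E(x)-\tfrac12|\nabla E(x)|_*^2,$$
where $|\cdot|_*$ is the dual norm. Hence $\sqrt{2E+\delta}$ is $1$-Lipschitz on $U$ for every $\delta>0$, and so is $r$. This proves (1).

In (2), all $o(\cdot)$ terms are uniform as $U$ shrinks. The numbers $\nabla f_i(x^*)^\top s$ sum to zero, and each is at most $o(\|s\|)$. So $s$ lies within $o(\|s\|)$ of $\mathcal K$. For $i\ge2$, the descent condition gives
$$f_i(x+s)-f_i(x)\le\tfrac12s^\top\nabla^2f_i(x^*)s+o(\|s\|^2).$$
By the mean value theorem, there are positive $\bar w_i=1+o(1)$ such that
$$\Phi(\hat f(x+s))-\Phi(\hat f(x))=-\sum_{i\ge2}\bar w_i\big(f_i(x+s)-f_i(x)\big).$$
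On $\mathcal K\setminus\{0\}$ we have $\sum_{i\ge2}a_i=1-a_1\le-\kappa_0$. Therefore, for small $U$, the right-hand side is at least $\frac12(\kappa_0-\epsilon)s^\top Ps\ge\frac12\kappa'|s|^2$. Since $f_1=E+\Phi\circ\hat f$, the first inequality in (4.1) follows. The second follows from (1). □

The next two lemmas are algebraic. For a profile $\tau$, put $p_j=\sqrt{\tau_j}$ and $q_j=1/\sqrt{\tau_j}$. Given $y_0,\dots,y_{\ell+1}\ge0$, put $t_j=p_j(y_{j+1}-y_j)$. Expanding $y_{j+1}^2-y_j^2$ in the increments of $y$ gives
$$\tau_j\Psi_\kappa(y_{j+1},y_j)=t_j\Big(2y_0p_j+(1-\kappa)t_j+2\sum_{l<j}G_{jl}t_l\Big). \tag{4.2}$$

**Lemma 4.2.** *Let $\kappa>\Lambda(\tau)$ and $\sum_{j=0}^\ell\tau_j\Psi_\kappa(y_{j+1},y_j)\ge0$. Then*
$$\|t\|\le\frac{2\|p\|\,y_0}{\kappa-\Lambda(\tau)}\qquad\text{and}\qquad y_0\ge\beta_\tau(\kappa)\,y_{\ell+1},\quad\text{where}\quad\beta_\tau(\kappa)=\frac{\kappa-\Lambda(\tau)}{\kappa-\Lambda(\tau)+2\|p\|\|q\|}.$$

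*Proof.* Summing (4.2) gives
$$0\le2y_0p^\top t+t^\top(G-\kappa I)t\le2y_0\|p\|\|t\|-(\kappa-\Lambda(\tau))\|t\|^2.$$
This is the first claim. The second follows from $y_{\ell+1}=y_0+q^\top t$. □

**Lemma 4.3.** *Let $t$ be a positive eigenvector of $G(\tau)$. Let $b\ge0$ satisfy $2bp_j\ge(\kappa-\Lambda(\tau))t_j$ for all $j$. Put $y_0=b$, $y_{j+1}=y_j+t_j/p_j$ and $\psi_j=\Psi_\kappa(y_{j+1},y_j)$. Then*
$$\sum_{j=0}^{\ell-l}\tau_j\psi_{l+j}\ge0,\qquad l=0,\dots,\ell. \tag{4.3}$$

*Proof.* Let $S_l=\sum_{j\ge l}\tau_j\psi_j$. Since $G$ is symmetric and all terms are positive,
$$\sum_{j\ge l}\sum_{j'<j}G_{jj'}t_jt_{j'}\ge\sum_{j\ge l}\sum_{j'>j}G_{jj'}t_jt_{j'}.$$
Hence (4.2) yields
$$S_l\ge\sum_{j\ge l}t_j\big(2bp_j+(Gt)_j-\kappa t_j\big)\ge0.$$
The numbers $c_j=\tau_j/\tau_{l+j}$ are nondecreasing in $j$, because the ratios $\tau_{j+1}/\tau_j$ are nonincreasing. With $c_{-1}=0$, the sum in (4.3) equals $\sum_j(c_j-c_{j-1})S_{l+j}\ge0$. □

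The next lemma is a converse to Lemma 4.1. It turns scalar sequences into admissible ones.

**Lemma 4.4.** *Let $\kappa''>\kappa_{\min}$, and let $r_k>0$ satisfy $\sup_kr_{k+1}/r_k<1$. Suppose that, for all large $k$,*
$$\max_{\tau\in\mathcal T}\sum_{j=0}^{\ell}\tau_j\Psi_{\kappa''}(r_{k-j},r_{k+1-j})\ge0. \tag{4.4}$$
*Then there is an admissible sequence with $\|x_k-x^*\|=O(r_k)$.*

*Proof.* Again let $f_i=\lambda_iF_i$. Choose $e\in\mathcal K$ attaining $\kappa_{\min}$, with $e^\top Ae=1$. Put
$$a_i=a_i(e),\qquad\gamma=\frac{\kappa''-\kappa_{\min}}m,\qquad\pi_i=\frac{(a_i)_++\gamma}{1+\kappa''}.$$
Then $\sum_i\pi_i=\sum_ia_i=1$. By the rank condition, some $z$ satisfies $\nabla f_i(x^*)^\top z=\pi_i-a_i$ for all $i$. With $h_k=r_k-r_{k+1}$, define
$$x_k=x^*+r_ke+\Big(\sum_{j\ge k}r_jh_j\Big)z .$$
The sum is at most $r_k^2$, and $s_k=-h_ke-r_kh_kz$. Taylor's formula gives
$$\nabla f_i(x_k)^\top s_k=-\pi_ir_kh_k+o(r_k^2)$$
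and
$$2\lambda_iD_{i,k}=2\pi_ir_kh_k-a_ih_k^2+o(r_k^2)\ge\pi_i\Psi_{\kappa''}(r_k,r_{k+1})+\gamma h_k^2+o(r_k^2).$$
Since $h_k/r_k$ is bounded away from zero, (3.2) follows from (3.3) and (4.4). □

The spare term $\gamma h_k^2$ shows that these sequences also satisfy, for some $\sigma>0$ and all large $k$, the Armijo condition
$$F_i(x_{k+1})\le R_i(x_k)+\sigma\nabla F_i(x_k)^\top s_k,\qquad i=1,\dots,m. \tag{4.5}$$

We can now locate the threshold for an arbitrary rule.

**Theorem 4.1.** *Let $x^*$ be a nondegenerate Pareto point, and let $\mathcal T$ be a rule.*

1. *If $\kappa_0>\Lambda(\mathcal T)$, then every admissible sequence satisfies*
$$\liminf_k\|x_k-x^*\|^{1/k}\ge\min_{\tau\in\mathcal T}\beta_\tau(\kappa_0)^{1/(\ell+1)}>0 .$$
2. *If $\kappa_{\min}\le\Lambda(\mathcal T)$, then $\rho(\mathcal T)=0$. If $\kappa_{\min}<\Lambda(\mathcal T)$, some admissible sequence converges R-superlinearly.*
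3. *If $\kappa_0>1$, no admissible sequence converges Q-superlinearly.*

*Parts (1) and (3) use the acceptance test only for $F_1$.*

*Proof.* (1) Take $\kappa'\in(\Lambda(\mathcal T),\kappa_0)$, and let $r_k=r(x_k)$ with $r$ from Lemma 4.1. For large $k$, the point $x_k$ is not Pareto critical, so $0<r_k\le|x_k-x^*|$. By (3.3) and (4.1), for each large $k$ some $\tau\in\mathcal T$ satisfies
$$\sum_{j=0}^\ell\tau_j\Psi_{\kappa'}(r_{k-j},r_{k+1-j})\ge0. \tag{4.6}$$
Lemma 4.2, with $y_j=r_{k+1-j}$, gives $r_{k+1}\ge\varrho^{\ell+1}r_{k-\ell}$, where $\varrho=\min_\tau\beta_\tau(\kappa')^{1/(\ell+1)}$. By induction, $r_k/\varrho^k$ is bounded below by a positive constant for large $k$. Now let $\kappa'\uparrow\kappa_0$.

(2) Let $\tau$ attain $\Lambda=\Lambda(\mathcal T)$. Let $\kappa''>\kappa_{\min}$, and take $b>0$ as in Lemma 4.3 with $\kappa=\kappa''$. Build $\{r_k\}$ in cycles. Each cycle has $N$ steps with ratio $r_{k+1}/r_k=\kappa''/(1+\kappa'')$, followed by steps with ratios $y_j/y_{j+1}$ for $j=\ell,\dots,0$.

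The first $N$ steps have $\Psi_{\kappa''}(r_k,r_{k+1})>0$, so they satisfy (4.4) with the profile $(1)$. For each remaining step, use the profile $\tau$. Its window contains only steps of the current cycle. The first $N$ of these contribute positive terms, and the others contribute a positive multiple of a sum (4.3). Thus (4.4) holds. Each cycle multiplies $r_k$ by at most $b/q^\top t$.

If $\kappa_{\min}<\Lambda$, take $\kappa''=\Lambda$. Every $b>0$ is then allowed, so we let $b\downarrow0$ from cycle to cycle. The ratios stay bounded away from $1$, and Lemma 4.4 gives R-superlinear convergence. If $\kappa_{\min}=\Lambda$, keep $b$ fixed along each sequence. As $\kappa''\downarrow\Lambda$ we may let $b\downarrow0$, which gives $\rho(\mathcal T)=0$.

(3) Take $\kappa'\in(1,\kappa_0)$. Q-superlinear convergence implies $|s_k|/|x_k-x^*|\to1$. By Lemma 4.1,
$$2\lambda_1D_{1,k}\le|x_k-x^*|^2-\kappa'|s_k|^2<0$$
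for all large $k$. Then (3.3) is eventually negative for $i=1$, contradicting (3.2). □

**Theorem 4.2.** *Under Assumption 4.1, the max-type rule with memory $N\ge0$ has optimal factor*
$$\rho(\mathcal T)=\left(\frac{(\kappa-N-1)_+}{\kappa+N+1}\right)^{1/(N+1)}.$$

*Proof.* For $\kappa\le N+1$, apply Theorem 4.1(2). Let $\kappa>N+1$. The all-ones profile of length $L$ has $\Lambda(\tau)=\|p\|\|q\|=L$. Hence
$$\beta_\tau(\kappa)^{1/L}=\Big(\frac{\kappa-L}{\kappa+L}\Big)^{1/L}=\exp\Big(-\frac2L\operatorname{artanh}\frac L\kappa\Big).$$
This decreases in $L$, so Theorem 4.1(1) gives the lower bound.

For the upper bound, let $\kappa''>\kappa$. Apply Lemma 4.3 to the all-ones profile of length $N+1$, with $t=(1,\dots,1)$ and $b=(\kappa''-N-1)/2$. Then $y_j=b+j$. Repeat the ratios $y_j/y_{j+1}$, $j=N,\dots,0$, with no steps in between. At each step, use the all-ones profile that reaches back to the start of the current cycle. Then (4.3) is exactly the inequality needed in (4.4). Each cycle has total ratio $(\kappa''-N-1)/(\kappa''+N+1)$. Apply Lemma 4.4 and let $\kappa''\downarrow\kappa$. □

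The case $N=0$ supplies the monotone baseline $\theta(\kappa)$, against which we now measure the $T_k$ rule. Put
$$\kappa_\eta=\frac{1+\sqrt\eta}{1-\sqrt\eta},$$
so that $\kappa\ge\kappa_\eta$ if and only if $\theta(\kappa)^2\ge\eta$. The row sums of the matrix $(\eta^{|j-l|/2})$ are less than $\kappa_\eta$. Hence $1<\Lambda_{N,\eta}<\kappa_\eta$ for all $N\ge1$.

**Theorem 4.3.** *Let Assumption 4.1 hold, and let $\mathcal T$ be the window $T_k$ rule with $N\ge1$ and $0<\eta<1$.*

1. *If $\kappa\le\Lambda_{N,\eta}$, then $\rho(\mathcal T)=0$.*
2. *If $\Lambda_{N,\eta}<\kappa<\kappa_\eta$, then $0<\rho(\mathcal T)<\theta(\kappa)$.*
3. *If $\kappa\ge\kappa_\eta$, then $\rho(\mathcal T)=\theta(\kappa)$.*

*Proof.* Part (1) and the positivity in (2) follow from Theorem 4.1. Write $\theta=\theta(\kappa)$.

(2) Here $0<\theta^2<\eta$. Choose $c$ with $1<c<\eta/\theta^2$. By (2.1), $\Psi_\kappa(1,\theta+\xi)=2\xi-(\kappa+1)\xi^2$. For small $\xi>0$, the ratios $\theta_1=\theta+\xi$ and $\theta_2=\theta-c\xi$ therefore lie in $(0,1)$ and satisfy
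$$\Psi_\kappa(1,\theta_1)>0,\qquad\eta\Psi_\kappa(1,\theta_1)+\theta_1^2\Psi_\kappa(1,\theta_2)>0,\qquad\theta_1\theta_2<\theta^2 .$$
The first two inequalities persist for $\kappa''$ slightly larger than $\kappa$.

Repeat the cycle consisting of $N$ steps with ratio $\theta(\kappa'')$, followed by the ratios $\theta_1$ and $\theta_2$. The first $N$ steps have $\Psi_{\kappa''}=0$. So (4.4) holds, using the long profile at the last step and $(1)$ at the others. Lemma 4.4 gives
$$\rho(\mathcal T)\le\big(\theta_1\theta_2\,\theta(\kappa'')^N\big)^{1/(N+2)},$$
which is less than $\theta$ when $\kappa''$ is close to $\kappa$.

(3) Monotone admissible sequences are admissible for $\mathcal T$, so $\rho(\mathcal T)\le\theta$. For the converse, take an admissible sequence and $\kappa'$ with $(\Lambda_{N,\eta}+\kappa)/2<\kappa'<\kappa$. Let $r_k=r(x_k)$ as before. For each large $k$, (4.6) holds with $\tau_j=\eta^j$ and $\ell\in\{0,N\}$. By Lemma 4.2,
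$$\sum_{j=0}^\ell\eta^j(r_{k-j}-r_{k+1-j})^2\le Cr_{k+1}^2,$$
with $C$ independent of $k$ and $\kappa'$. Replacing $\kappa'$ by $\kappa$ in (4.6) and using (2.1), we obtain
$$\sum_{j=0}^\ell\eta^j\big(r_{k+1-j}^2-\theta^2r_{k-j}^2\big)+\epsilon r_{k+1}^2\ge0,\qquad\epsilon=\theta C(\kappa-\kappa').$$
Put $Y_k=r_k^2/\theta^{2k}$ and $\chi=\eta/\theta^2\le1$. The last inequality becomes
$$(1+\epsilon)Y_{k+1}\ge(1-\chi)\sum_{j=0}^{\ell-1}\chi^jY_{k-j}+\chi^\ell Y_{k-\ell}\ge\min_{0\le j\le N}Y_{k-j}.$$
By induction, $(1+\epsilon)^kY_k$ is bounded below by a positive constant for large $k$. Hence the R-factor is at least $\theta/\sqrt{1+\epsilon}$. Let $\kappa'\uparrow\kappa$. □

The lower bound in (3) used only $\kappa=\kappa_0$ and the test for $F_1$. This lets us treat the recursion of [14].

**Theorem 4.4.** *Let $x^*$ be a nondegenerate Pareto point with $\kappa_0>1$, and let $N\ge1$ and $0<\eta<1$. Suppose that $x_k\to x^*$ satisfies (3.2) for all large $k$, with $T_i(x_k)$ in place of $R_i(x_k)$. If $\delta_1<0$, and in particular if the first $N$ steps strictly decrease $F_1$, then the R-factor of $\{x_k\}$ is at least $\theta(\kappa_0)$.*

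*Under Assumption 4.1, this bound is the optimal factor of the monotone rule.*

*Proof.* Write $\theta=\theta(\kappa_0)$. By (3.1), $F_1$ passes the window test. If $\theta^2\ge\eta$, the proof of Theorem 4.3(3) applies.

Suppose that $\theta^2<\eta$ and that the R-factor is less than $\theta$. Then $r(x_k)^2=o(\eta^k)$. By (4.1), for large $k$,
$$W_{1,k}-F_1(x_k)=\sum_{j=1}^N\eta^jD_{1,k-j}\le\frac1{2\lambda_1}\sum_{j=1}^N\eta^jr(x_{k-j})^2=o(\eta^k).$$
Since $\delta_1<0$, (3.1) gives $\bar T_{1,k}<F_1(x_k)$ for all large $k$. So the test for $F_1$ is eventually monotone. Theorem 4.1(1), applied to $\mathcal T=\{(1)\}$, gives an R-factor of at least $\theta$, a contradiction. The last assertion is Theorem 4.2 with $N=0$. □

**Remark 4.1.** The sign of $\delta_1$ matters. If all $\delta_i>0$, then by (3.1) every sequence with R-factor less than $\eta$ eventually passes the test. Initializing with $\bar T_{i,N}=W_{i,N}$ removes the transient term and restores the window rule.

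Finally, we show that Algorithm 1 achieves superlinear convergence from every nearby starting point.

**Theorem 4.5.** *Let $x^*$ be a nondegenerate Pareto point near which the Hessians are Lipschitz continuous, and let $\kappa_{\max}<\Lambda(\mathcal T)$. There are $\sigma,C>0$ and a neighborhood of $x^*$ such that, for every $x_0$ in it, the following hold.*

1. *Algorithm 1 is well defined, and every step satisfies (3.2) and (4.5).*
2. *The algorithm either stops at a Pareto critical point or converges to a Pareto critical point $\bar x$, with*
$$\|x_k-\bar x\|\le C\,2^{-2^{k/(N+\ell+1)}}.$$

*Proof.* All constants below are uniform near $x^*$.

*The step is well defined.* The gradients are affinely independent at $x^*$. Hence $\mu$, $g$, $B$ and the orthogonal projector $\Pi(x)$ onto $\mathcal K(x)$ are Lipschitz functions of $x$. Moreover, $\mu(x^*)=\lambda$ and $\mathcal K(x^*)=\mathcal K$. So $\mu>0$, and $B$ is uniformly positive definite on $\mathcal K(x)$.

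The vector $g$ is the point of least norm in the affine hull of the gradients. Therefore
$$g(x)=\Pi(x)\sum_i\mu_i'\nabla F_i(x)\qquad\text{whenever }\sum_i\mu_i'=1. \tag{4.7}$$
Thus $\Pi Bd=-g$, and $d=-M(x)g$ with the Lipschitz matrix $M=(\Pi B\Pi+I-\Pi)^{-1}$. Write $\varepsilon=\|d\|$. Then $\|g\|\asymp\varepsilon$ and $\nu\asymp\varepsilon^2$, and $\nabla F_i(x)^\top d=g^\top d=-\nu$ for all $i$.

By continuity, $\gamma\ge\gamma_0:=(\Lambda-\kappa_{\max})/(2m)>0$. The $\pi_i$ are therefore bounded away from zero, and they sum to $1$. The map $z\mapsto JF(x)z$ is an isomorphism from $\mathcal K(x)^\perp$ onto $\{c:\mu^\top c=0\}$, with bounded inverse. So $z$ in Step 4 exists and is $O(\varepsilon^2)$. It satisfies
$$\mu_i\nabla F_i(x)^\top(d+z)=-\pi_i\nu<0. \tag{4.8}$$

*Convergence.* Let $x_+=x+\alpha(d+z)$. Applying (4.7) at $x_+$ with $\mu'=\mu(x)$ gives
$$g(x_+)=\Pi(x)(g+\alpha Bd)+O(\varepsilon^2)=(1-\alpha)g+O(\varepsilon^2).$$
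Hence
$$d(x_+)=(1-\alpha)d+O(\varepsilon^2). \tag{4.9}$$
The step lengths take finitely many values in $(0,1]$, so $\|d\|$ contracts at every step. The iterates thus stay near $x^*$ and, unless the algorithm stops, converge to a point $\bar x$ with $\|x_k-\bar x\|=O(\|d(x_k)\|)$. At the limit or the stopping point we have $g=0$ and $\mu>0$, so this point is Pareto critical.

The last step of each cycle has $\alpha=1$. By (4.9), a cycle therefore replaces $\varepsilon$ by $O(\varepsilon^2)$. This proves (2).

*Acceptance.* By (4.8) and the inequality $a_i\le(1+\Lambda)\pi_i-\gamma_0$,
$$\begin{aligned}2\mu_i\big(F_i(x)-F_i(x_+)\big)&=(2\alpha\pi_i-\alpha^2a_i)\nu+O(\varepsilon^3)\\&\ge\pi_i\nu\,\Psi_\Lambda(1,1-\alpha)+\gamma_0\alpha^2\nu+O(\varepsilon^3).\end{aligned} \tag{4.10}$$
For a recovery step, $\Psi_\Lambda(1,1-\alpha)=\alpha>0$. So each objective decreases by at least a constant times $\varepsilon^2$.

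Now consider the scheduled steps of one cycle. Let $\varepsilon_0$ and $\nu_0$ be the values of $\varepsilon$ and $\nu$ at the first of them. By (4.9), at the step with index $j$ we have
$$\nu=\nu_0\,y_{j+1}^2/y_{\ell+1}^2+O(\varepsilon_0^3),$$
and $\pi_i/\mu_i$ has changed by $O(\varepsilon_0)$. By (4.10), this step decreases $F_i$ by at least
$$c_i\Psi_\Lambda(y_{j+1},y_j)+c\,\varepsilon_0^2 .$$
Here $c_i>0$ does not depend on $j$, and $c>0$ is uniform.

Apply Lemma 4.3 with $\kappa=\Lambda$ and $b=0$. All other steps in the window are recovery steps, which contribute positive terms. So (3.3) is at least $c\,\varepsilon_0^2$ at every scheduled step. Since $|\nabla F_i(x)^\top(x_+-x)|=O(\varepsilon^2)$ at every step, (4.5) holds for a small uniform $\sigma>0$. □

## 5. AN ILLUSTRATIVE EXAMPLE

Let $\kappa>0$ and $x=(u,v)\in\mathbb R^{m-1}\times\mathbb R^{n-m+1}$. Define
$$F_1=-\sum_{i=1}^{m-1}u_i+\frac{1+\kappa}2\|v\|^2,\qquad F_{i+1}=u_i-\frac{\kappa}{2(m-1)}\|v\|^2\quad(1\le i\le m-1).$$
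The Pareto critical points are those with $v=0$. Each is nondegenerate, with $\kappa_0=\kappa_{\min}=\kappa_{\max}=\kappa$. If $\kappa>\Lambda(\mathcal T)$, Theorem 4.1(1) excludes R-superlinear convergence of admissible sequences to any of them. So, for all $n\ge m\ge2$, no method obeying (3.2) can raise the bound $\Lambda(\mathcal T)$ in Theorem 4.5.

Take $n=m=2$ and $|v|$ small. Adding the two binding constraints of subproblem (3.2) of [14] shows that its solution minimizes $v\,d_v+\frac{1+\kappa}2d_v^2$. Thus $d_v=-v/(1+\kappa)$. The models are exact, so the step is accepted, and the algorithm of [14] has R-factor $\kappa/(\kappa+1)$. Without the linear constraints, the subproblem reaches $v=0$ in one monotone step. The barrier is therefore caused by requiring common descent and separate acceptance tests together.

The experiments in [14] use $N=5$ and $\eta=1/2$. For these values,
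$$\Lambda_{5,1/2}\approx3.461,\qquad\kappa_{1/2}=3+2\sqrt2\approx5.828.$$
The scheduled step lengths of Algorithm 1 are approximately $0.289$, $0.348$, $0.411$, $0.493$, $0.631$ and $1$. Table 1 evaluates the formulas above; it is not the result of experiments.

**TABLE 1.** R-factors for the example with $n=m=2$, $N=5$ and $\eta=1/2$. The last four columns are optimal factors.

| $\kappa$ | Algorithm of [14] | Monotone | Recursive $T_k$, $\delta_1<0$ | Window $T_k$ | Max-type |
|---|---|---|---|---|---|
| 3 | $3/4$ | $1/2$ | $1/2$ | $0$ | $0$ |
| 5 | $5/6$ | $2/3$ | $2/3$ | in $(0,2/3)$ | $0$ |
| 10 | $10/11$ | $9/11$ | $9/11$ | $9/11$ | $2^{-1/3}$ |

## 6. CONCLUSION

At a nondegenerate Pareto point of a biobjective problem, nonmonotone acceptance can turn linear convergence of a common-descent method into R-superlinear convergence. It can do so only up to a curvature threshold set by the rule. The threshold is $N+1$ for the max-type rule. For the window $T_k$ rule it is $\Lambda_{N,\eta}$, which stays below $(1+\sqrt\eta)/(1-\sqrt\eta)$ however long the memory is. The initialization of the $T_k$ recursion can remove the gain altogether.

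Several questions remain open. We have not found the exact optimal factor in the range of Theorem 4.3(2), nor decided whether R-superlinear convergence is attained exactly at the threshold. For $m\ge3$, the threshold is sharp in the worst case, but our bounds at an individual point leave a gap when $\kappa_0<\kappa_{\min}$. Algorithm 1 is local, and we have not analyzed a globalization of it.
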